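# A short proof of the convergence of a conditional ε-subgradient method

Claude

*Autonomous unpublished manuscript*

We give a short direct proof of Baghdadi's convergence theorem for a normalized conditional ε-subgradient method. The theorem concerns a finite convex function on $\mathbb R^n$ with a bounded non-empty set of minimum points, vanishing errors, vanishing step lengths with divergent sum, and subgradient inequalities valid on prescribed growing balls. We add a divergent term to the squared distance from the minimum set and examine only the steps at which the sum increases. The same idea allows the prescribed radii to be replaced by any positive radii for which the ratio of error to radius tends to zero.

**Keywords:** conditional ε-subgradient, nondifferentiable optimization, divergent series step lengths.

## 1. Introduction

This paper gives a simpler proof of the main theorem of Y.A.M. Baghdadi [2, Theorem 3.1]. The method studied there minimizes a convex function $f:\mathbb R^n\to\mathbb R$ using vectors that satisfy the subgradient inequality only approximately, and only on a ball around the current point. We write $B(x,\delta)$ for the closed Euclidean ball with centre $x$ and radius $\delta$, and use the following notion (cf. [4, §I.10]).

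**DEFINITION 1.1** *Let $x\in\mathbb R^n$, $\delta>0$ and $\epsilon\ge0$. The set $\partial_\epsilon^{B(x,\delta)}f(x)$ of conditional $\epsilon$-subgradients consists of all $v\in\mathbb R^n$ such that*

$$f(y)-f(x)\ge\langle v,y-x\rangle-\epsilon\quad\text{for all}\quad y\in B(x,\delta).\tag{1.1}$$

The proof in [2] adapts that of Demyanov and Vasilev [4, §3.4]. After treating zero subgradients separately, it places a level set between two neighbourhoods of the minimum set and derives a descent estimate with a uniform margin. It then shows by contradiction that a subsequence approaches the minimum set, and by induction that the later iterates stay close. The same two stages, a subsequence first and the whole sequence afterwards, appear in recent work on exact subgradients on manifolds [3]. They can be packaged in a lemma on real sequences, such as [6, Lemma 3.4], but one must then prove that lemma and still supply a descent margin for each tolerance. For conditional ε-subgradient methods in constrained problems, see [7].

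Our proof needs no descent margin, no argument by contradiction and no separate argument for zero subgradients. It uses one auxiliary sequence: the squared distance to the minimum set plus the square root of the sum of the step lengths. This sequence tends to infinity, so it increases infinitely often. Late increases occur only near the minimum set, and at all other steps the distance cannot grow.

The ingredients have precedents. Testing the subgradient inequality at a minimum point shifted along the subgradient goes back to Shor [10, §2.1]; see also [5, §3.2]. Going back to the last increase of a sequence is the device of Maingé [8, Lemma 3.1], where eventually monotone sequences form a separate case. Our divergent term removes that case. The closest precedent known to us is Alber's treatment of recursive inequalities [1, §7.1], in which indices are split by a vanishing threshold involving the partial sums of the steps. (The locations in [1], [8] and [10] are quoted from memory.) Our contribution is to combine these ideas into a single direct argument. The only result from convex analysis used without proof is that a finite convex function on $\mathbb R^n$ is continuous [9, Corollary 10.1.1].

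In §2 we prove an elementary fact about minimizing sequences. The theorem is stated and proved in §3. In §4 we discuss the choice of the radii.

## 2. A fact about minimizing sequences

Throughout, $f:\mathbb R^n\to\mathbb R$ is convex and its set $M^*$ of minimum points is bounded and non-empty. We put

$$f^*=\min_{x\in\mathbb R^n}f(x),\qquad \rho(x)=\min_{p\in M^*}\|x-p\|.$$

Since $f$ is continuous, $M^*$ is compact. The following proposition is standard, and we prove it for completeness.

**PROPOSITION 2.1** *For any sequence $\{y_k\}$ in $\mathbb R^n$, we have $\rho(y_k)\to0$ if and only if $f(y_k)\to f^*$.*

PROOF. If $\rho(y_k)\to0$, then $f(y_k)\to f^*$ because $f$ is uniformly continuous on the compact set $\{\rho\le1\}$.

Conversely, let $f(y_k)\to f^*$ and $a>0$. On the non-empty compact set $\{\rho=a\}$, the function $f$ attains a minimum $m_a>f^*$. If $\rho(y)\ge a$, a segment joining $y$ to a point of $M^*$ meets this set at some $w$, and convexity gives $f(y)\ge f(w)\ge m_a$. Hence $\rho(y_k)<a$ as soon as $f(y_k)<m_a$. ∎

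## 3. Convergence of the method

The statement below is [2, Theorem 3.1], except that we do not require the numbers $\epsilon_k$ to be strictly positive or nonincreasing.

**THEOREM 3.1** *Let $f:\mathbb R^n\to\mathbb R$ be convex, with a bounded non-empty set of minimum points $M^*$. Suppose that*

$$\lambda_k>0,\qquad\lambda_k\to0,\qquad\sum_{k=0}^\infty\lambda_k=\infty,\qquad\epsilon_k\ge0,\qquad\epsilon_k\to0.$$

*Put $s_k=\sum_{i=0}^{k-1}\lambda_i$, and let $\delta_0>0$ and $\delta_k=2s_k$ for $k\ge1$. Starting from any $x_0$, choose $v_k\in\partial_{\epsilon_k}^{B(x_k,\delta_k)}f(x_k)$ and set*

$$x_{k+1}=x_k-\lambda_ku_k,\qquad u_k=\begin{cases}v_k/\|v_k\|&\text{if }v_k\ne0,\\0&\text{if }v_k=0.\end{cases}\tag{3.1}$$

*Then*

$$\lim_{k\to\infty}\rho(x_k)=0\quad\text{and}\quad\lim_{k\to\infty}f(x_k)=f^*.\tag{3.2}$$

PROOF. Write $\rho_k=\rho(x_k)$, let $p_k\in M^*$ be nearest to $x_k$, and define

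$$\Phi_k=\rho_k^2+\sqrt{s_k},\qquad K=\{k\ge1\mid\Phi_{k+1}>\Phi_k\}.$$

Since $\Phi_k\to\infty$, the set $K$ is infinite.

For $k\ge1$, put $r_k=\lambda_k+1/\sqrt{s_k}$ and $y_k=p_k+r_ku_k$. Then $\rho(y_k)\le r_k\to0$. Adding the inequalities

$$\rho_{k+1}^2\le\|x_{k+1}-p_k\|^2\le\rho_k^2-2\lambda_k\langle u_k,x_k-p_k\rangle+\lambda_k^2,\qquad\sqrt{s_{k+1}}\le\sqrt{s_k}+\frac{\lambda_k}{\sqrt{s_k}},$$

we get $\Phi_{k+1}-\Phi_k\le2\lambda_k\big(r_k-\langle u_k,x_k-p_k\rangle\big)$. Therefore

$$\langle v_k,y_k-x_k\rangle=\|v_k\|\big(r_k-\langle u_k,x_k-p_k\rangle\big)\ge0\quad\text{for all}\quad k\in K.\tag{3.3}$$

The sequence $\{y_k\}$ is bounded and $s_k\to\infty$, so $\|y_k-x_k\|\le\|y_k-x_0\|+s_k\le\delta_k$ for large $k$. Thus (1.1) and (3.3) give

$$f^*\le f(x_k)\le f(y_k)+\epsilon_k\quad\text{for all large}\quad k\in K.$$

The right-hand side tends to $f^*$ by Proposition 2.1. The converse part of that proposition now yields

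$$\rho_k\to0\quad\text{as}\quad k\to\infty,\ k\in K.\tag{3.4}$$

Finally, for any $k>\min K$, let $j$ be the largest element of $K$ smaller than $k$. Then $\Phi_k\le\Phi_{j+1}$ and $s_k\ge s_{j+1}$, whence

$$\rho_k\le\rho_{j+1}\le\rho_j+\lambda_j.$$

As $k\to\infty$, we have $j\to\infty$ because $K$ is infinite. So $\rho_k\to0$ by (3.4), and $f(x_k)\to f^*$ by Proposition 2.1. ∎

## 4. Remarks on the choice of the radii

1\) The formula $\delta_k=2s_k$ was used only to pass from (3.3) to (3.4). With a little more work at that point, the radii can be chosen independently of the step lengths.

**PROPOSITION 4.1** *Keep the assumptions of Theorem 3.1, but let $\delta_k$ be any positive numbers such that $\epsilon_k/\delta_k\to0$. Then (3.2) holds.*

PROOF. With the notation of §3, it suffices to prove (3.4). For $k\in K$, put

$$t=\frac{\delta_k}{\delta_k+\|y_k-x_k\|}\in(0,1],\qquad w=x_k+t(y_k-x_k)\in B(x_k,\delta_k).$$

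By (1.1), (3.3) and convexity,

$$-\epsilon_k\le f(w)-f(x_k)\le t\big(f(y_k)-f(x_k)\big).$$

Dividing by $t$ and using $\|y_k-x_k\|\le r_k+\rho_k$, we obtain

$$f(x_k)-f^*\le\eta_k+\frac{\epsilon_k}{\delta_k}\rho_k,\qquad\text{where}\quad\eta_k=f(y_k)-f^*+\epsilon_k+\frac{\epsilon_k}{\delta_k}r_k.$$

Here $\eta_k\ge0$, and $\eta_k\to0$ by Proposition 2.1.

Fix $a>0$, and let $m_a$ be as in §2. If $k\in K$ and $\rho_k\ge a$, the point $q=p_k+(a/\rho_k)(x_k-p_k)$ satisfies $\rho(q)=a$, since $\|q-p_k\|=a$ and $\|x_k-q\|=\rho_k-a$. By convexity,

$$0<m_a-f^*\le f(q)-f^*\le\frac a{\rho_k}\big(f(x_k)-f^*\big)\le\eta_k+a\,\frac{\epsilon_k}{\delta_k}.$$

The right-hand side tends to zero, so only finitely many $k\in K$ have $\rho_k\ge a$. This proves (3.4). ∎

2\) In particular, one may take $\delta_k=1$ for all $k$. In [2, Proposition 2.1], $v_k$ is computed by approximating a subgradient at a nearby point to accuracy $\epsilon_k/(2\delta_k)$. With unit radii the accuracy $\epsilon_k/2$ suffices, and it no longer has to be tightened as $s_k$ grows.

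3\) The condition $\epsilon_k/\delta_k\to0$ cannot be omitted from Proposition 4.1. Take $f(x)=|x|$ on $\mathbb R$, $x_0=1$ and $\delta_k=\epsilon_k=1/(k+1)$. Since $|y|-1\ge-\epsilon_k$ on $B(1,\delta_k)$, the choice $v_k=0$ is admissible at every step. It gives $x_k=1$ for all $k$.
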